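# Permissiveness without feedback in diagonal-free timed automata: a sharp factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permissive strategy for a timed automaton proposes time windows rather than exact dates, and must reach a target whichever dates are picked in them. Such a strategy tolerates imprecise actions. It still relies on perfect measurements, because each window may depend on the exact dates of all earlier transitions.

We determine how much permissiveness is owed to this feedback, in timed automata without diagonal constraints (cycles are allowed). A timetable fixed in advance keeps half of the permissiveness of any strategy, and feedback of one symbol out of $k$ per transition keeps a fraction $k/(k+1)$. These fractions are optimal. The factor 2 is also a complexity threshold. As a gap problem, approximating permissiveness is PSPACE-complete for ratio 2, and EXPTIME-complete for every smaller constant ratio. For acyclic automata the two cases are NP-complete and PSPACE-complete. The hardness results below ratio 2 use only two clocks.

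## 1 Introduction

Timed automata [AD94] describe real-time systems by means of clocks that are read and reset with perfect accuracy. A run that reaches a target may therefore be useless in practice, because no device can fire its transitions at exactly the prescribed dates.

Robust notions of reachability address this difficulty. One can ask for a whole tube of runs [GHJ97], or let an opponent perturb each delay. For perturbations of a given size, the resulting game is solvable in exponential time [CHP11]. Whether some positive size can be tolerated is PSPACE-complete for Büchi objectives [SBMR13, BBDO24], and the largest tolerable size can be computed along a fixed lasso [BMRS19].

Our starting point is the work of Clement, Jéron, Markey and Mentré [CJMM20], who follow [BFM15] in letting the player propose intervals of delays. The *permissiveness* of a strategy is the length of its shortest interval. They compute the optimal permissiveness, as a function of the configuration, in doubly-exponential time for linear automata and in non-elementary time for acyclic ones.

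In this game, a player who cannot act precisely is nevertheless told precisely when each action took place. A time-triggered scheduler, by contrast, assigns a window to each task beforehand and never learns when the task actually started. How much permissiveness does such a controller lose, and how much feedback does it need to recover the loss?

We answer this for the timed automata of [CJMM20], whose guards compare single clocks with constants. Strategies that receive one of $k$ symbols after each transition achieve a fraction $k/(k+1)$ of the optimum; for $k=1$, this is one half with no feedback at all. If paths to the target have at most $d$ transitions, measuring exactly but fixing the path in advance costs a factor of at most $2-2^{1-d}$. Both constants are optimal.

It follows that one ordinary reachability query estimates permissiveness within a factor 2. Our main result is that this ratio marks the exact point where reachability problems give way to games. Every smaller ratio is EXPTIME-hard, even with two clocks. Thus, unless PSPACE = EXPTIME, no class of strategies that can be analysed in polynomial space has a better guarantee than timetables.

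Section 2 contains the definitions and a basic lemma. Section 3 quantifies the value of feedback, and Section 4 establishes the complexity threshold. Two routine reductions are given in the appendix.

## 2 Definitions

### 2.1 Timed automata

A *timed automaton* $\mathcal A$ has finitely many clocks, locations and transitions. A transition has a source, a target, a set of clocks that it resets, and a *guard*. Guards are conjunctions of constraints $x\sim n$, with $x$ a clock, $n\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. As in [CJMM20], diagonal constraints $x-y\sim n$ are not allowed. We omit invariants, which can be folded into the guards of incoming and outgoing transitions.

We fix an initial configuration $(\ell_0,v_0)$ and a target location $\ell_f\neq\ell_0$ with no outgoing transitions. The automaton is *acyclic* if its graph is acyclic.

It is convenient to use absolute dates. Suppose that a path $e_1\dots e_i$ from $\ell_0$ is taken at dates $t_1,\dots,t_i$, and let $t_0=0$. When $e_i$ is taken, a clock $x$ has value $t_i-t_j$ if it was last reset by $e_j$, and value $v_0(x)+t_i-t_0$ if it has not been reset. So the guard of $e_i$, together with the condition $t_i\ge t_{i-1}$, can be written
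$$t_i-t_j\in J_{j,i}\qquad\text{for all }0\le j<i. \tag{1}$$
The intervals $J_{j,i}\subseteq\mathbb R$ depend on $v_0$ and $e_1\dots e_i$, but not on the dates. A *run* is a path from $\ell_0$ with dates satisfying (1) at each step.

### 2.2 Permissive strategies

A *move* after a run of length $i-1$ is a pair $(e_i,W)$, where $e_i$ extends the path and the *window* $W$ is a nonempty closed interval such that every $t_i\in W$ satisfies (1). The opponent then chooses $t_i$ in $W$.

A *strategy* is a partial map from finite runs to moves. It is *winning* if it has no infinite compatible run and is defined on every compatible run that has not reached $\ell_f$. A *$p$-strategy* is a winning strategy whose windows all have length $p$. Let
$$\mathrm{Perm}=\sup\{p\ge 0\mid\text{there is a $p$-strategy}\},$$
with $\sup\emptyset=-\infty$. Narrowing the windows of a winning strategy keeps it winning. Hence $\mathrm{Perm}$ is the permissiveness of $(\ell_0,v_0)$ in the sense of [CJMM20], and there is a $p$-strategy whenever $0\le p<\mathrm{Perm}$.

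### 2.3 Strategies with limited feedback

**Definition 1.** A strategy is a *$k$-symbol strategy* if there is a map from finite runs to $\{1,\dots,k\}$, called the *sensor*, such that the move after a compatible run depends only on the sequence of symbols of its nonempty prefixes. A strategy is *single-path* if all its compatible runs follow one path.

We write $\mathrm{Perm}_k$ and $\mathrm{Perm}_{\rm path}$ for the supremum above restricted to these classes. A winning 1-symbol strategy is just a path with a fixed window for each transition, and we call it a *timetable*. Windows are intervals of absolute dates, so even a timetable presupposes a global time base.

**Remark 1.** Timetables are analogous to the tubes of [GHJ97] and to interval schedules for simple temporal networks [WKWH14]. Their relation to general strategies parallels that between strong and dynamic controllability [VF99].

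The closest precedent we know for our factor 2 is in robust optimization. Bertsimas and Goyal [BG10] show that static solutions are within a factor 2 of adaptive ones for certain two-stage linear problems with symmetric uncertainty. Like them, we use the central scenario, although our objective and our way of turning that scenario into a solution are different. We are not aware of earlier results of this kind for permissiveness, or of results on its approximation ratio.

### 2.4 Transferring moves between runs

All our positive results use the following observation.

**Lemma 1.** *Consider two runs along the same path, with dates $(s_j)_{j<i}$ and $(t_j)_{j<i}$, such that $t_j-s_j\in[\lambda,\mu]$ for all $0\le j<i$. If $(e,[a,b])$ is a move after the first run and $\mu-\lambda\le b-a$, then $(e,[a+\mu,b+\lambda])$ is a move after the second.*

*Proof.* Let $t\in[a+\mu,b+\lambda]$ and $j<i$. The date $s=t-(t_j-s_j)$ lies in $[a,b]$, so $t-t_j=s-s_j\in J_{j,i}$. ∎

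**Example 1.** Take two consecutive transitions, both guarded by $0\le x\le1$, of which the first resets $x$. Start from $x=0$. The windows $[0,1]$ and $[t_1,t_1+1]$ are optimal, so $\mathrm{Perm}=1$.

Now consider a $k$-symbol $q$-strategy. Its sensor divides the first window into $k$ sets, one of which has diameter at least $q/k$. All dates $t_1$ in that set receive the same second window, which must lie in each $[t_1,t_1+1]$. Hence $q+q/k\le1$, and $\mathrm{Perm}_k\le k/(k+1)$.

## 3 Permissiveness under limited feedback

### 3.1 Bounding the number of symbols

Example 1 is already the worst case.

**Theorem 1.** *Let $k\ge1$. If a timed automaton has a $p$-strategy, then it has a $k$-symbol $\frac{kp}{k+1}$-strategy. Hence*
$$\tfrac{k}{k+1}\,\mathrm{Perm}\le\mathrm{Perm}_k\le\mathrm{Perm},$$
*and the constant $\frac k{k+1}$ is optimal.*

*Proof.* Let $\sigma$ be a $p$-strategy and $\eta=p/(k+1)$. Alongside the actual run, with dates $t_j$, we maintain a *virtual* run along the same path, with dates $s_j$. The virtual run is compatible with $\sigma$, is determined by the symbols received, and satisfies $|t_j-s_j|\le\eta/2$ for all $j$.

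Suppose that $\sigma$ answers the virtual run with $(e,[a,a+p])$. We propose $(e,[a+\eta/2,\,a+p-\eta/2])$, which is a move by Lemma 1. Its window has length $k\eta$, and we cut it into $k$ slots of length $\eta$. The sensor reports the first slot that contains the date chosen by the opponent. The next virtual date is the centre of that slot. It lies in $[a,a+p]$ and is within $\eta/2$ of the actual date, so the three properties are preserved.

The two runs follow the same path and $\sigma$ is winning, so the new strategy is winning. Optimality is Example 1. ∎

**Remark 2.** The absence of diagonal constraints is necessary. Start from zero, take a transition with guard $0\le x\le n$ that resets $y$, and follow it by $n$ parallel transitions with guards $j\le x-y\le j+1$, for $0\le j<n$. Then $\mathrm{Perm}=n$, whereas $\mathrm{Perm}_1=1$.

### 3.2 Fixing the path

Timetables are single-path, so $\mathrm{Perm}\le2\,\mathrm{Perm}_{\rm path}$ always holds. In other words, linear automata capture permissiveness up to a factor 2. For bounded depth we can give the exact constant.

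**Theorem 2.** *Let $d\geq 1$. If every path from $\ell_0$ to $\ell_f$ has at most $d$ transitions, then*
$$\mathrm{Perm}\le(2-2^{1-d})\,\mathrm{Perm}_{\rm path}.$$
*The constant is optimal, already for acyclic automata with $d$ clocks.*

*Proof.* Take a $p$-strategy and let $q=p/(2-2^{1-d})$. Let the opponent always choose the centre of the window. This gives a run to $\ell_f$ with dates $s_i$ and windows $[s_i-p/2,s_i+p/2]$. We follow its path.

Given actual dates $t_0,\dots,t_i$, let $c_i$ and $w_i$ be the centre and the length of the smallest interval containing all $t_j-s_j$ for $j\le i$. We maintain $w_i\le q(1-2^{-i})$, starting from $w_0=0$.

At step $i\le d$, Lemma 1 provides a window centred at $s_i+c_{i-1}$, of length
$$p-w_{i-1}\ge p-q(1-2^{1-d})=q.$$
We propose the window of length $q$ with the same centre. Then $|t_i-s_i-c_{i-1}|\le q/2$, so
$$w_i\le\max\{w_{i-1},(w_{i-1}+q)/2\}\le q(1-2^{-i}).$$
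This defines a single-path $q$-strategy.

For optimality, fix an integer $n\ge1$. We use clocks $x_0,\dots,x_{d-1}$, initially zero, where $x_j$ is reset only by the $j$-th transition of a path (and $x_0$ never). Let $Z_0=\{0\}$ and $Z_j=\{jn,\dots,jn+n-1\}$ for $j\ge1$. The automaton is a tree of depth $d$ whose leaves are merged into $\ell_f$. The $i$-th transition selects a number $z_{i-1}\in Z_{i-1}$ and has guard
$$\bigwedge_{0\le j<i}\ in-1-z_j\le x_j\le in+n-z_j .$$
With $u_j=t_j-z_j$, this guard says that $t_i\in u_j+[in-1,in+n]$ for all $j<i$.

At each step the player can select $z_{i-1}$ so that $u_{i-1}\in[0,1]$, and propose $[in,in+n]$. Hence $\mathrm{Perm}\ge n$.

For a single-path $q$-strategy, all the $z_j$ are fixed in advance. Now let $c_i$ and $w_i$ be the centre and length of the smallest interval containing $u_0,\dots,u_i$. At step $i<d$, one end of the window gives $|u_i-c_{i-1}|\ge q/2$, and hence $w_i\ge(w_{i-1}+q)/2$. So the opponent can force $w_{d-1}\ge q(1-2^{1-d})$. The last guard requires $q+w_{d-1}\le n+1$. Therefore $(2-2^{1-d})\,\mathrm{Perm}_{\rm path}\le n+1$, and we let $n$ tend to infinity. ∎

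## 4 Approximating permissiveness

In this section $v_0=\mathbf 0$. For a constant $\rho\ge1$, the promise problem $\mathrm{Gap}_\rho$ is the following. Given $\mathcal A$ and a positive integer $p$, answer *yes* if $\mathrm{Perm}>\rho p$, and *no* if $\mathrm{Perm}<p$. Rational thresholds reduce to integer ones by scaling. Numbers are written in binary unless stated otherwise.

**Theorem 3.** *The problem $\mathrm{Gap}_\rho$ is complete for the following classes.*

| Timed automata | $\rho\ge2$ | $1\le\rho<2$ |
|---|---|---|
| arbitrary | PSPACE | EXPTIME |
| acyclic | NP | PSPACE |
| fixed number (at least 2) of clocks, numbers in unary | NL | P |

*The lower bounds for $\rho<2$ hold with two clocks, and those for $\rho\ge2$ with at most three.*

Reductions run in polynomial time, and in logarithmic space for the last row. The lower bounds for $\rho\ge2$ are proved in Appendix A.2.

### 4.1 Upper bounds

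We shrink guards, as in [SBM14]. After writing equalities as pairs of inequalities, let $\mathcal A^{[p]}$ be obtained from $\mathcal A$ by raising every lower bound by $p$ and lowering every upper bound by $p$. An extra clock also forces every delay to be at least $p$. The runs of $\mathcal A^{[p]}$ are exactly those runs $(e_i,s_i)_i$ of $\mathcal A$ in which $(e_i,[s_i-p,s_i+p])$ is a move at each step.

**Lemma 2.** *If $\mathcal A$ has a $2p$-strategy, then $\ell_f$ is reachable in $\mathcal A^{[p]}$. If $\ell_f$ is reachable in $\mathcal A^{[p]}$, then $\mathcal A$ has a timetable with windows of length $p$.*

*Proof.* For the first claim, let the opponent always choose the centre of the window. For the second, take a run of $\mathcal A^{[p]}$ to $\ell_f$, with dates $s_i$. By Lemma 1 with $[\lambda,\mu]=[-p/2,p/2]$, the windows $[s_i-p/2,s_i+p/2]$ form a timetable. ∎

So reachability in $\mathcal A^{[p]}$ solves $\mathrm{Gap}_\rho$ for $\rho\ge2$. Reachability is in PSPACE [AD94]. For acyclic automata it is in NP: guess a path and solve the linear system (1). In the last row of the table it is in NL, by searching the polynomial-size region graph.

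For $\rho<2$, we decide whether a $p$-strategy exists, using the standard encoding of a fixed perturbation as a timed game (compare [CHP11]). The player waits until the start of the window, selects a transition and resets a fresh clock $z$. The opponent then waits while $z\le p$. At that point the transition is fired if its guard holds, and otherwise the player loses.

Winning strategies in this game correspond to $p$-strategies. Region equivalence is a time-abstract bisimulation of the game, so it suffices to solve the finite game on regions. Its size is exponential in general, and polynomial in the last row. For acyclic automata, plays have linear length and moves between regions can be checked in polynomial time. This gives alternating polynomial time, that is, PSPACE.

### 4.2 Lower bounds below ratio 2

A *countdown game* has states $S=\{1,\dots,r\}$, an initial state $s_0$, edges with positive integer weights, and a goal $C\ge1$. Let $\mathrm{Succ}(s,w)$ be the set of targets of edges of weight $w$ leaving $s$. Play starts in $(s_0,0)$. In configuration $(s,c)$, the player chooses $w$ with $\mathrm{Succ}(s,w)\ne\emptyset$. The opponent chooses $s'$ in this set, and play continues from $(s',c+w)$. The player wins if the total $c$ ever equals $C$.

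**Lemma 3.** *Deciding the winner of a countdown game is EXPTIME-hard. It is PSPACE-hard for acyclic games, and P-hard for acyclic games with numbers in unary.*

The first statement is from [JSL08], and the others are proved in Appendix A.1. The lower bounds now come from a single reduction.

**Proposition 1.** *Given a countdown game $\mathcal G$ and an integer $m\ge1$, one can construct, in time polynomial in $|\mathcal G|$ and $m$, a two-clock timed automaton such that:*

1. *if the player wins $\mathcal G$, there is a $2m$-strategy;*
2. *otherwise, there is no $(m+1)$-strategy.*

*The automaton is acyclic if $\mathcal G$ is. For fixed $m$ and $\mathcal G$ in unary, it can be produced in unary in logarithmic space.*

For $\rho<2$, take $m=\lceil4/(2-\rho)\rceil$ and $p=m+2$. The first case gives $\mathrm{Perm}\ge2m>\rho p$, and the second gives $\mathrm{Perm}\le m+1<p$. So Proposition 1 and Lemma 3 yield the lower bounds for $\rho<2$.

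As in [JSL08], one clock will record the total weight. The difficulty is that our opponent cannot choose transitions. It will signal its choice by accumulating small deviations, and the player will announce that choice. In case 1 the opponent can deviate by up to $m$ per step, so we let the player object to malformed signals. In case 2 it can only count on deviations of 1, yet it must be able to punish false announcements without exposing itself to an objection.

#### Steps and tests

The clocks are $x$ and $y$. Clock $y$ is never reset and is constrained only on transitions into $\ell_f$. Every transition is a *step of duration $\tau$*, for some integer $\tau\ge m$: its guard requires $\tau-m\le x\le\tau+m$, and it resets $x$. The *deviation* of a step is its actual delay minus $\tau$.

Deviations always lie in $[-m,m]$. Moreover, every subinterval of $[-m,m]$ of length $m+1$ contains $[-1,1]$. Hence:

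$(\ast)$ Against any window of length $m+1$, the opponent can choose each of the deviations $-1$, $0$ and $1$.

Let $n$ be the least positive integer with $2^n>4Crm^2(2n+5)$, and set
$$E=(n+1)m,\qquad F=E+1,\qquad D=2F+m,\qquad N=rD,$$
$$R=F+Nm,\qquad K=R+D,\qquad B=2K,\qquad H=K+N+1 .$$
Since $F+1\le D\le N$ and $D\le(2n+5)m$, we have $H\le4Nm\le4rm^2(2n+5)$. Thus $CH<2^n$.

Let $X\subseteq[-R,R]$ be a finite union of closed intervals with integer ends. The gadget $\mathrm{Test}(X)$, attached to a location, is a chain of $n+1$ stages that starts there and otherwise uses fresh locations. For $0\le j<n$, stage $j$ offers two parallel steps, of durations $m$ and $m+2^jB$. The last stage offers, for each component $[\alpha,\beta]$ of $X$, a step of duration $m$ into $\ell_f$ with the additional guard
$$(2^n-1)B+\alpha\ \le\ y\ \le\ (2^n-1)B+\beta+2E .$$

**Lemma 4.** *Suppose that $\mathrm{Test}(X)$ is entered with $x=0$ and $y=y_0$.*

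1. *If $y_0\in jB+X$ for an integer $0\le j<2^n$, the player wins with windows of length $2m$.*
2. *If $y_0$ is at distance at least $F$ from $X+B\mathbb Z$, no run with zero deviations reaches $\ell_f$.*

*Proof.* The final value of $y$ is $y_0+j'B+E+\delta$. Here the player chooses $j'$ freely in $\{0,\dots,2^n-1\}$, and $\delta\in[-E,E]$ is the sum of the deviations. For the first claim, choose $j'=2^n-1-j$ and the component containing $y_0-jB$. For the second, satisfying a final guard with $\delta=0$ would place $y_0$ within distance $E<F$ of $X+B\mathbb Z$. ∎

#### The automaton

Each state $s\in S$ is a location, and $\ell_0=s_0$. For each pair $(s,w)$ with $\mathrm{Succ}(s,w)\ne\emptyset$ we add a *round*. It consists of a chain of steps of duration $B$ through fresh locations,
$$s\to q_1\to\cdots\to q_K\to\cdots\to q_{K+N},$$
followed by one *announcement* for each $s'\in\mathrm{Succ}(s,w)$. The announcement is a step from $q_{K+N}$ to $s'$ of duration
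$$(wH-K-N)B-Ds',$$
which is at least $B-N\ge m$. There are three ways to reach $\ell_f$.

- *Finishing.* From each $s\in S$ there is a step of duration $m$ into $\ell_f$, with the additional guard $|y-CHB-m|\le F+m$.
- *Fence tests.* To each $s\in S$, and to the locations $q_1,\dots,q_K$ of each round, we attach $\mathrm{Test}(\Phi)$, where
$$\Phi=\{u : F\le|u|\le F+m\}.$$
- *Signal tests.* To the location $q_{K+N}$ of round $(s,w)$ we attach $\mathrm{Test}(\Psi)$, where
$$\Psi=\{u\in[-R,R] : |u-Ds'|\ge F\text{ for all }s'\in\mathrm{Succ}(s,w)\}.$$

We have $n=O(\log(2Crm))$, so the automaton has polynomial size. All its constants are polynomial in $C$, $r$, $m$ and the weights, which gives the claim for unary inputs. Every cycle comes from a cycle of $\mathcal G$.

Along a run, let $c$ be the total weight of the completed rounds. The *offset* is $u=y-cHB$ on entering a location of $S$, and $u=y-(cH+i)B$ on entering $q_i$. Thus $u\equiv y\pmod B$. Each step of a round adds its deviation to $u$, and announcing $s'$ also subtracts $Ds'$.

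The fence $\Phi$ is too wide to be jumped in one step, so it confines small offsets. A false announcement, however, puts the offset outside the fence, where the opponent is free to enlarge it.

#### If the player wins the countdown game

The player always proposes the whole interval of length $2m$ allowed for $x$. We maintain that, on entering $s\in S$, the configuration $(s,c)$ is winning and $|u|\le F+m$. In particular $c\le C$.

At a location with a fence test, if $F\le|u|\le F+m$, the player enters the test. If instead $|u|<F$, the bound $|u|\le F+m$ holds after the next step of the chain.

Suppose that $|u|<F$ at $s$. If $c=C$, the player finishes, and the guard holds for every deviation. Otherwise the player starts the round of a winning weight $w$, so that $c+w\le C$. Unless a fence test is entered, the run leaves $q_K$ with $|u|<F$, and reaches $q_{K+N}$ with $|u|<F+Nm=R$.

If $u\in\Psi$, the player enters the signal test. Otherwise $|u-Ds'|<F$ for some $s'\in\mathrm{Succ}(s,w)$, and the player announces $s'$. The new offset has absolute value less than $F+m$, and $(s',c+w)$ is winning.

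There are at most $C$ rounds. Any test $\mathrm{Test}(X)$ is entered with $y=jB+u$, where $u\in X$ and $0\le j\le CH<2^n$, so it is won by Lemma 4. We have obtained a $2m$-strategy.

#### If the player loses the countdown game

Suppose that the player uses windows of length $m+1$. By $(\ast)$, the opponent may use deviations in $\{-1,0,1\}$, so offsets are integers. It uses deviation $0$ in tests, finishing steps and announcements.

Write $\|u\|$ for the distance from $u$ to $B\mathbb Z$. The opponent ensures that, on entering $s\in S$, one of the following holds:

- **(I)** $u=0$ and $(s,c)$ is losing for the player;
- **(II)** $\|u\|\ge D$.

Initially (I) holds.

In neither case can the player finish. Finishing with deviation $0$ requires $|y-CHB|\le F+m<D$ on entering $s$. This contradicts (II). It also contradicts (I), where $y=cHB$ with $c\ne C$.

Fence tests fail whenever $u=0$ or $\|u\|\ge D$. Indeed, all points of $\Phi+B\mathbb Z$ are at distance between $F$ and $F+m$ from $B\mathbb Z$. Since $D=2F+m$, such an offset is at distance at least $F$ from them, and Lemma 4 applies.

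It remains to consider a round $(s,w)$.

*Case (I).* Choose $s^*\in\mathrm{Succ}(s,w)$ such that $(s^*,c+w)$ is losing. The opponent uses deviation $0$ up to $q_K$, so all fence tests fail. Among the next $N$ steps, it uses deviation $1$ exactly $Ds^*$ times, and deviation $0$ otherwise. At $q_{K+N}$ we then have $u=Ds^*$.

This offset is at distance at least $F$ from $\Psi$, and at least $B-R-N\ge F$ from the other translates of $\Psi$ by $B\mathbb Z$. So the signal test fails. After $s'$ is announced, the offset is $D(s^*-s')$. If $s'=s^*$, then (I) holds. Otherwise $D\le|u|\le N\le B/2$, and (II) holds.

*Case (II).* At each step of the chain, the opponent increases $\|u\|$ by one until it equals $B/2=K$, and then keeps it there. Throughout we have $\|u\|\ge D$, so all fence tests fail. At $q_{K+N}$ we have $\|u\|=K$.

The distance to $\Psi+B\mathbb Z$ is then at least $K-R=D\ge F$, so the signal test fails. After any announcement, $\|u\|\ge K-N\ge D$, and (II) holds again.

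The run therefore never reaches $\ell_f$, and there is no $(m+1)$-strategy. This proves Proposition 1. ∎

### 4.3 Consequences

**Corollary 1.** *Let $\theta>1/2$. Consider any class of winning strategies whose optimal permissiveness is at least $\theta\cdot\mathrm{Perm}$ in every two-clock timed automaton. Deciding whether the class contains a strategy of permissiveness at least $p$ for a given automaton is EXPTIME-hard. This applies to $k$-symbol strategies for every $k\ge2$.*

*Proof.* Apply Proposition 1 with $m$ such that $2\theta m>m+2$, and take $p=m+2$. The last statement follows from Theorem 1. ∎

**Remark 3.** Theorem 1 and Lemma 2 never change the path of a run, so their proofs also apply to Büchi objectives. The first row of Theorem 3 carries over as well. For the upper bounds, use Büchi emptiness [AD94] and the Büchi game on regions. For the lower bounds, add an unguarded accepting loop at $\ell_f$. A move with perturbation $\delta$ in [SBMR13] is a window of length $2\delta$. So, for diagonal-free guards, ratio 2 is also the threshold for approximating the largest admissible perturbation in that setting.

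## 5 Conclusions and perspectives

In diagonal-free timed automata, half of the optimal permissiveness is available without any feedback, and can be obtained by ordinary reachability analysis. One bit per transition raises the guarantee to two thirds. Any constant guarantee above one half brings the full complexity of timed games.

Our results do not cover uncontrollable locations, where the player must at least observe the opponent's transitions. They also assume that the global time base does not drift, and the value of feedback under drift remains to be determined. Finally, we do not know whether $\mathrm{Gap}_2$ is PSPACE-hard with only two clocks.

## A Proofs of Section 4

### A.1 Proof of Lemma 3

A *subset-sum game* is a sequence of pairs of natural numbers, written in binary and owned alternately by the opponent and the player. The owner of each pair, in order, picks one of its numbers. The player wins if the sum equals a given $T$. Deciding the winner is PSPACE-hard [FJ15].

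Encode a pair $\{a,b\}$ of the player by two edges, of weights $a+1$ and $b+1$, to the state of the next pair. For a pair of the opponent, use two edges of weight 1 to fresh states, followed respectively by an edge of weight $a+1$ and an edge of weight $b+1$. Every complete path has the same number $h$ of edges. Append a last edge whose weight $w$ exceeds the sum of all the other weights, and let $C=T+h+w$. The total can equal $C$ only at the end, and it does so exactly when the chosen numbers sum to $T$.

For P-hardness, we reduce from the evaluation of monotone circuits of fan-in two in which every path from the output to an input contains the same number $h$ of gates [GHR95]. Play starts at the output gate. An AND gate has edges of weight 3 to both children. An OR gate reaches one child by edges of weights 1 then 2, and the other by edges of weights 2 then 1, through fresh states. True inputs have one further edge, of weight 1, to a dead end. With $C=3h+1$, the player wins exactly when the circuit evaluates to true. ∎

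### A.2 Lower bounds for $\rho\ge2$

If all guards are trivial, $\mathrm{Perm}$ is $+\infty$ or $-\infty$ according to whether $\ell_f$ is reachable in the graph. This gives NL-hardness.

A *bounded one-counter automaton* has states $Q$, a counter that starts at 0 and must stay in $[0,b]$, and transitions that add integers $w\in[-b,b]$. With numbers in binary, reachability of a state is PSPACE-hard [FJ15]. (Comparisons with constants can be simulated by updates, using the two bounds.) For acyclic automata it is NP-hard, by the direct encoding of subset sum.

We make the usual encoding of the counter by two clocks tolerant to errors. Fix an integer $m$ with $2m>\rho$, and let
$$Z=|Q|(b+1)(2b+3),\qquad U=(4Z+4)m.$$
Counter value $c$ is represented by $x=0$ and $y=(c+1)U+u$, where $u$ is an error. An initial transition has guard $|x-U|\le m$ and resets $x$. Adding $w$ is simulated by two transitions:

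1. guard $|y-(b+2)U|\le m$, resetting $y$;
2. guard $|x-(b+2+w)U|\le m\ \wedge\ U/2\le y\le(b+3/2)U$, resetting $x$.

All guards also require $z\le ZU$, where $z$ is a third clock that is never reset.

After the two transitions, $y=(c+w+1)U+u'$ with $|u'-u|\le2m$. Each simulated update lasts between $U$ and $(2b+3)U$ time units. A run therefore completes at most $Z$ updates, and errors never exceed $(2Z+1)m<U/2$. So the constraint on $y$ in the second guard holds exactly when $0\le c+w\le b$.

If the target state is unreachable, it follows that $\mathrm{Perm}=-\infty$. If it is reachable, then it is reachable with fewer than $|Q|(b+1)$ updates. The player follows these updates, each time proposing the full window of length $2m$. All delays are positive and the total time is at most $ZU$, so $\mathrm{Perm}\ge2m>\rho$. Taking $p=1$ completes the reduction, which preserves acyclicity. ∎
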